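\documentclass[reqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Qb}{Q^{\mathrm{bag}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}

\title{Bagging Bayesian mixtures: critical dimensions for exact and variational posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging averages exact or variational posteriors over bootstrap samples, and it improves uncertainty quantification in regular parametric models. We determine when it can be used with a standard nonparametric prior, the Dirichlet process mixture of normals with an inverse-gamma prior on the common variance. With bootstrap samples of the original size, the bagged posterior keeps the adaptive contraction rate of the ordinary posterior, up to logarithms, in dimension $d\le5$. In dimension $d\ge6$ it concentrates on densities that are asymptotically singular to the truth, for every bounded light-tailed truth and any number of bootstrap replicates. For the bagged mean-field variational posterior, the same transition occurs between $d=8$ and $d=9$. We find the critical dimension for every ratio of bootstrap size to sample size, and give a bandwidth prior that is safe in all dimensions. The contraction result rests on a new local entropy bound for normal mixtures. We also show that prior mass and sieve conditions do not imply contraction under bagging, contrary to a recent theorem, and we prove a corrected theorem for bounded likelihood ratios by constructing tests for bootstrap likelihoods.
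\end{abstract}

\section{Introduction}

Posterior distributions can be overconfident when the model is misspecified, and mean-field approximations can be overconfident even when it is correct. Bagging offers one remedy for both problems: fit the posterior to several bootstrap samples and average the fits. For exact posteriors this is BayesBag \cite{buhlmann,hm23,hm24}. Fan, Ohn, Dunson and Lin \cite{fodl} proposed the variational version, and a version for martingale posteriors appears in \cite{wff}.

Most of the theory concerns regular parameters of fixed dimension. The case for variational bagging, however, rests on large models, such as mixtures and neural networks, in which repeated MCMC is too expensive. These models adapt to the data because the marginal likelihood penalizes needless complexity. It is therefore important to know whether the penalty still works on a bootstrap sample. Han and Yang \cite{hy} prove contraction of weighted-likelihood posteriors in parametric models. The only general nonparametric statement we know is \cite[Theorem 3.5]{fodl}. It asserts that conditions of the usual kind \cite{ggv} give contraction after bagging, at the cost of a logarithm. Its authors also point out that no general construction of tests is available for bootstrap posteriors.

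There are reasons for caution. Resampling biases model selection towards complex models \cite{sj}, and too many ties drive the cross-validated bandwidth of a kernel estimator to zero \cite[Section 3.4]{silverman}. Neither observation says whether a given nonparametric prior survives bagging.

In this work we settle the question for Dirichlet process location mixtures of normals, whose ordinary posteriors adapt to unknown smoothness in every dimension \cite{stg}. Our results are the following.
\begin{itemize}
\item[1.] There is an explicit critical dimension. Below it, the bagged posterior contracts at the adaptive rate. Above it, posterior draws and the bagged density estimate collapse onto the observations. With the conjugate variance prior and the usual bootstrap, the critical dimension is $2e\approx5.44$ for BayesBag and $4e-2\approx8.87$ for mean-field variational bagging.
\item[2.] Normal mixtures with $k$ components have local bracketing entropy of order $k\log\log n$ around an arbitrary density, at the bandwidths that matter. The usual bound, of order $k\log n$, is too weak to prove contraction here.
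\item[3.] Theorem 3.5 of \cite{fodl} is false as stated, even for densities between $1/2$ and $3/2$. For bounded likelihood ratios we construct the missing tests and prove a corrected theorem with no logarithmic loss.
\end{itemize}
For practice, the first result gives two safeguards. One can put the gamma prior on the inverse volume of the kernel, or keep the conjugate prior and draw bootstrap samples of size at most $4n/d$.

Section \ref{sec:prelim} fixes the notation and states the published tools that we use. Section \ref{sec:main} presents the results, and Appendix \ref{sec:proofs} contains all proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setup and notation}

Let $X_1,\dots,X_n$ be i.i.d.\ from $P_0$ with density $p_0$, and let $\mathbb P_n$ be their empirical measure. A bootstrap sample $X_1^*,\dots,X_M^*$ contains $K_i$ copies of $X_i$, where $(K_1,\dots,K_n)\sim\mathrm{Multi}(M,1/n)$ is independent of the data. Throughout,
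\[
M/n\to c\in(0,\infty),\qquad \upsilon=1-e^{-c}.
\]
The number $D$ of indices with $K_i\ge1$ satisfies $D/n\to\upsilon$ in probability. We write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, which equals $2$ for mutually singular densities.

For a model $\{p_\theta\}$ with prior $\Pi$, put
\[
R(\theta)=\prod_{i=1}^n\Bigl(\frac{p_\theta}{p_0}(X_i)\Bigr)^{K_i},\qquad H_\theta=H(p_\theta,p_0).
\]
The posterior given the bootstrap sample is proportional to $R\,d\Pi$. Let $q^*$ minimize the Kullback--Leibler divergence to this posterior over a variational family $\cQ$. If the model has latent variables, the minimization is joint in the parameter and the latent variables. The \emph{bagged variational posterior} $\Qb$ is the average of the $\theta$-marginals of $q^*$ over $B$ bootstrap samples. The number $B\ge1$ may depend on $n$, and $B=\infty$ means the conditional expectation given the data. If $\cQ$ contains all distributions, $\Qb$ is BayesBag.

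For any bounded function $g$ of $\theta$ and the data, $E\int g\,d\Qb=E\int g\,dq^*$. It is therefore enough to study one bootstrap sample.

\subsection{Dirichlet process mixtures and their variational approximation}\label{sec:dp}

Let $\phi_\sigma$ be the $N(0,\sigma^2I_d)$ density and $p_{F,\sigma}=\int\phi_\sigma(\cdot-\mu)\,dF(\mu)$. The parameter is $\theta=(V,\mu,\sigma)$, and $p_\theta=p_{F,\sigma}$ with
\[
F=\sum_{j\ge1}W_j\delta_{\mu_j},\qquad W_j=V_j\prod_{i<j}(1-V_i).
\]
Under the prior, independently,
\begin{equation}\label{eq:prior}
V_j\sim\mathrm{Beta}(1,\alpha),\qquad \mu_j\sim G=N(0,I_d),\qquad \sigma^{-\gamma}\sim\mathrm{Gamma}(a_1,a_2).
\end{equation}
The constants $\alpha,\gamma,a_1,a_2>0$ are fixed, and $a_2$ is the rate. Thus $F$ is a Dirichlet process, and $\gamma=2$ gives the conjugate inverse-gamma prior on $\sigma^2$. The latent labels $Z_1,\dots,Z_M$ satisfy $\Pi(Z_l=j\mid\theta)=W_j$.

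We consider two variational families, indexed by $\lambda\in\{0,1\}$. The family $\cQ_0$ contains all laws of $(\theta,Z)$. The family $\cQ_1$ is the mean-field family of Blei and Jordan \cite{bj} without truncation:
\[
\cQ_1=\Bigl\{q=q_\sigma\otimes\bigotimes_{j\ge1}(q_{V_j}\otimes q_{\mu_j})\otimes\bigotimes_{l\le M}q_{Z_l}\Bigr\}.
\]
In both cases $q^*$ maximizes the normalized evidence lower bound
\begin{equation}\label{eq:elbo}
\cE(q)=E_q\sum_{l=1}^M\log\frac{\phi_\sigma(X_l^*-\mu_{Z_l})}{p_0(X_l^*)}-\KL(q,\Pi).
\end{equation}
A maximizer exists, because relative entropy has weakly compact sublevel sets and product laws form a weakly closed set. We fix any measurable choice and write $\cE^*=\cE(q^*)$.

\begin{defn}
A density $p_0$ has \emph{order} $\beta>0$ if $\inf_FH(p_{F,\sigma},p_0)=O(\sigma^\beta)$ as $\sigma\to0$.
\end{defn}

Shen, Tokdar and Ghosal \cite[Theorem 3]{stg} show that their locally $\beta$-H\"older densities have order $\beta$, for every $\beta>0$. For $\beta\le1$ it is enough that $\sqrt{p_0}$ lie in the $L^2$-Sobolev space of order $\beta$, as one sees by taking $F=P_0$ and using convexity of $H^2$. Finite mixtures of normals have every order.

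\subsection{Three known tools}

The first is the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\int f\,dq-\KL(q,\Pi)\le\log\int e^f\,d\Pi,
\end{equation}
with equality exactly when $dq\propto e^fd\Pi$. Its use for variational contraction rates follows \cite{ar,zg}.

The second is \cite[Theorem 1]{ws}. Let $\mathcal H_B(u,\cF)$ be the bracketing Hellinger entropy of a class $\cF$ of densities, and let $Y_1,\dots,Y_N$ be i.i.d.\ from $p_0$. There are universal constants $c_1,\dots,c_4>0$ such that
$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\mathcal H_B^{1/2}(u/c_3,\cF)\,du\le c_4\sqrt N\epsilon^2$ implies, in outer probability,
\begin{equation}\label{eq:ws}
P\Bigl(\sup_{p\in\cF:\,H(p,p_0)\ge\epsilon}\ \prod_{i=1}^N\frac p{p_0}(Y_i)\ge e^{-c_1N\epsilon^2}\Bigr)\le4e^{-c_2N\epsilon^2}.
\end{equation}

The third is Warren's bound \cite{warren}, in the form used in \cite{gj}. A list of $T\ge\nu$ real polynomials of degree at most $\delta$ in $\nu$ variables takes at most $(8e\delta T/\nu)^\nu$ sign patterns in $\{-,0,+\}^T$.

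\section{Contraction and collapse of bagged posteriors}\label{sec:main}

\subsection{The critical dimension}

\begin{assumption}\label{as}
The density $p_0$ on $\mathbb R^d$ is bounded, and $P_0(|X|>x)\le C_0\exp(-x^\tau)$ for some $C_0,\tau>0$ and all $x>0$.
\end{assumption}

\begin{thm}[Critical dimension]\label{thm:main}
Suppose that Assumption \ref{as} holds. Use the prior \eqref{eq:prior} and the family $\cQ_\lambda$, $\lambda\in\{0,1\}$, and define
\[
d_\lambda=\gamma\,\frac{c+\lambda(1-e^{-c})}{c-(1-e^{-c})}.
\]
\begin{enumerate}
\item[\textup{(i)}] If $d<d_\lambda$ and $p_0$ has order $\beta$, then there is $t<\infty$ such that
\[
E\Bigl[\Qb\bigl(H_\theta\ge n^{-\beta/(2\beta+\max(d,\gamma))}(\log n)^t\bigr)\Bigr]\longrightarrow0.
\]
\item[\textup{(ii)}] If $d>d_\lambda$, fix $\kappa<1/\gamma$ and let $U_n$ be the set of points within distance $n^{-\kappa}$ of an observation. Then
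\[
E\int P_\theta(U_n)\,d\Qb(\theta)\longrightarrow1.
\]
Consequently $E[\Qb(H_\theta^2\le2-\delta)]\to0$ for every $\delta>0$, and the bagged density estimate $\hat p=\int p_\theta\,d\Qb(\theta)$ satisfies $H^2(\hat p,p_0)\to2$ in probability.
\end{enumerate}
\end{thm}

The exponent in (i) is the one obtained for ordinary posteriors in \cite{stg}. When $\gamma\le d$ it is the minimax exponent for $\beta$-smooth densities, and the prior does not depend on $\beta$. Part (ii) applies even when $p_0$ is standard normal. If $c$ and $\gamma$ are rational, then $d_\lambda$ is irrational, so the theorem decides every dimension. Table \ref{tab} includes the choices $M=n$ and $M=2n$ used in \cite{fodl}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$M$ & $d_0$ & BayesBag collapses for & $d_1$ & Mean-field bagging collapses for\\
\hline
$n/2$ & 9.39 & $d\ge10$ & 16.77 & $d\ge17$\\
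$n$ & 5.44 & $d\ge6$ & 8.87 & $d\ge9$\\
$2n$ & 3.52 & $d\ge4$ & 5.05 & $d\ge6$\\
\hline
\end{tabular}
\caption{Critical dimensions for the conjugate prior, $\gamma=2$.}\label{tab}
\end{table}

\begin{rem}
The formula has a simple source. Give each of the $D$ distinct values its own cluster. Each of the $M-D$ repeated draws then gains a factor $\sigma^{-d}$, and the prior allows $\sigma=n^{-1/\gamma}$ at a cost of only $e^{-O(n)}$. The Dirichlet process charges about $n^{-M}$ for this partition. A mean-field law must also commit to one labelling of the clusters, which costs a further $n^{-D}$. This is the familiar label-switching factor \cite[Section 10.2.4]{bishop}, which here is of leading order. The balance is $\exp\{(\Gamma_\lambda+o(1))n\log n\}$, where
\begin{equation}\label{eq:Gamma}
\Gamma_\lambda=\frac d\gamma(c-\upsilon)-c-\lambda\upsilon
\end{equation}
has the sign of $d-d_\lambda$. Most of the proof is spent showing that no other way of overfitting the bootstrap sample succeeds.
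\end{rem}

Since $0<c-\upsilon<\min(c,c^2/2)$, we have $d_1>d_0>\max(\gamma,2\gamma/c)$. This gives the following.

\begin{cor}[Safe choices]\label{cor}
Under Assumption \ref{as}, the conclusion of Theorem \ref{thm:main}\textup{(i)} holds for both families and every $p_0$ of order $\beta$ if $\gamma\ge d$ or $c\le2\gamma/d$. In particular, a gamma prior on $\sigma^{-d}$ gives the rate $n^{-\beta/(2\beta+d)}$, up to logarithms, for all $d$, $\beta$ and $c$.
\end{cor}

\begin{rem}
The theorem concerns a common isotropic bandwidth and the global maximizer of the untruncated objective. It does not describe local optima of coordinate ascent, or the sample size at which collapse becomes visible.
\end{rem}

\subsection{Local entropy of normal mixtures}\label{sec:entropy}

Put
\[
\ell=\log n,\qquad \zeta=\exp(-\ell^{3/2}),\qquad \cC=[-\ell^{2/\tau},\ell^{2/\tau}]^d.
\]
Let $k(F)$ be the least number of atoms of $F$ that carry mass at least $1-\zeta$, and define
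\[
\cF(k,s)=\{p_{F,\sigma}:k(F)\le k,\ s\le\sigma\le2s\}.
\]
The Dirichlet process penalizes $k$ components by about $k\log k$. Discretizing the parameters gives an entropy bound of order $k\log n$, with a constant that this penalty cannot absorb. For ordinary posteriors that does no harm, since large $k$ can be discarded by a sieve. We shall see that this step fails under the bootstrap, so a better entropy bound is needed.

\begin{thm}[Local entropy]\label{thm:entropy}
Fix $A>0$. There is $C=C(d,\tau,A)$ such that the following holds for large $n$. Let $p_0$ be any density, $n^{-2}\le s\le\ell$ and $n^{-2}\le u\le\epsilon$, and let $k\ge s^{-d}\ell^{-A}$ be a positive integer. Then $\{p\in\cF(k,s):H(p,p_0)\le\epsilon\}$ can be split into at most
\[
(\ell\epsilon/u)^{Ck}
\]
classes such that $\sup_{\cC}|\sqrt p-\sqrt{p'}|\le u$ whenever $p$ and $p'$ are in the same class.
\end{thm}

Gassiat and van Handel \cite{gvh} bound the local entropy of mixtures around a fixed finite mixture, with constants that depend on that mixture and on the kernel. Here the centre is arbitrary and the bandwidth may tend to zero. The condition on $k$ is mild, since a mixture with $o(s^{-d})$ components is nearly singular to any fixed bounded density.

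\subsection{Contraction rates in general models}\label{sec:general}

Assumption 3.1 of \cite{fodl} requires $M=n$ and three conditions at a rate $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$:
\begin{enumerate}
\item[(1)] a Kullback--Leibler neighbourhood of $p_0$ of size $\epsilon_n^2$ has prior mass at least $e^{-C_1n\epsilon_n^2}$;
\item[(2)] there is a sieve whose complement has prior mass at most $e^{-(C_1+4)n\epsilon_n^2}$, and whose bracketing integral over $[\epsilon^2/2^8,\sqrt2\epsilon]$ is at most $C_3\sqrt n\epsilon^2$ for $\epsilon>\epsilon_n$;
\item[(3)] $\inf_{q\in\cQ}\{n\int\KL(P_\theta,P_0)\,dq+\KL(q,\Pi)\}\le C_4n\epsilon_n^2$.
\end{enumerate}
Theorem 3.5 of that paper concludes that $\Qb$ contracts at the rate $\epsilon_n\sqrt{\log n}$.

\begin{prop}[Prior mass and a sieve are not enough]\label{prop:counter}
Let $p_0$ be uniform on $[0,1]$ and $M=n$. There is a fixed prior on densities with values in $[1/2,3/2]$ such that conditions \textup{(1)--(3)} hold for every such sequence $\epsilon_n$, while $E[\Qb(H_\theta^2\ge0.06)]\to1$. This holds both for exact posteriors and for the mean-field family.
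\end{prop}

The proof in \cite{fodl} discards the complement of the sieve by an estimate that needs $ER(\theta)\le1$. In fact $ER(\theta)=E\{\mathbb P_n(p_\theta/p_0)\}^M$, which can grow exponentially in $n$. The remedy is to require smaller prior mass for discarded parameters that lie farther from the truth.

\begin{thm}[Tests and contraction]\label{thm:general}
Consider any model without latent variables in which $p_\theta\le Ap_0$ for all $\theta$. There are $b,\xi,L>0$, depending only on $A$ and $c$, for which the following hold.
\begin{enumerate}
\item[\textup{(i)}] Let $n$ be large and $H_{\theta_1}\ge\epsilon$. There is a test $\varphi\in\{0,1\}$, based on the bootstrap sample, with
\[
E\varphi\le e^{-2bn\epsilon^2},\qquad
\sup_{\theta:\,H(p_\theta,p_{\theta_1})\le\xi\epsilon}E[(1-\varphi)R(\theta)]\le e^{-2bn\epsilon^2}.
\]
\item[\textup{(ii)}] Let $n\epsilon_n^2\to\infty$. Suppose that for each $\epsilon\ge\epsilon_n$ the shell $\{\epsilon\le H_\theta<2\epsilon\}$ is covered, apart from a set of prior mass at most $e^{-Ln\epsilon^2}$, by at most $e^{bn\epsilon^2}$ Hellinger balls of radius $\xi\epsilon$ centred in the shell. Suppose also that
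\[
\inf_{q\in\cQ}\Bigl\{n\int\KL(P_0,P_\theta)\,dq+\KL(q,\Pi)\Bigr\}=O(n\epsilon_n^2).
\]
Then $E[\Qb(H_\theta\ge T_n\epsilon_n)]\to0$ for every $T_n\to\infty$.
\end{enumerate}
\end{thm}

For example, suppose that the support of the prior has Hellinger entropy $O(n\epsilon_n^2)$ at radius $\epsilon_n$. Then the covering condition holds after multiplying $\epsilon_n$ by a constant, and bagging costs nothing in rate.

\appendix
\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that do not depend on $n$ and may change between occurrences. We take $n$ large, and ``with high probability'' means with probability tending to one. Note that $\zeta$ is smaller than every fixed power of $1/n$, and $e^{-a\ell^2}$ is smaller than every fixed power of $\zeta$ when $a>0$. The following lemma is used in the proofs of Theorems \ref{thm:main} and \ref{thm:entropy}.

\begin{lem}\label{lem:poly}
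Let $n^{-2}\le s\le\ell$.
\begin{enumerate}
\item[\textup{(a)}] Partition $\cC$ into congruent cubes, called cells, with side between $s/(2\sqrt d\,\ell)$ and $s/(\sqrt d\,\ell)$. Let $\cV_s$ be the space of functions that vanish off $\cC$ and are polynomials of degree at most $\lceil\ell^2\rceil$ on each cell, so that $\dim\cV_s\le s^{-d}\ell^C$. For every $p=p_{F,\sigma}$ with $s\le\sigma\le2s$, there is $v\in\cV_s$ with $\sqrt p\le v\le\sqrt p+3\sqrt\zeta$ on $\cC$.
\item[\textup{(b)}] For every $x\in\mathbb R^d$ and every cube $I$ of side at most $s$, some polynomial in $(\mu,\sigma^{-1})$ of degree less than $\ell^4$ is within $\zeta$ of $\phi_\sigma(x-\mu)$ for all $\mu\in I$ and $s\le\sigma\le2s$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $p$ is entire, and for real $x,y$,
\[
\phi_\sigma(x+\mathrm iy-\mu)=\phi_\sigma(x-\mu)\exp\Bigl\{\frac{|y|^2}{2\sigma^2}-\frac{\mathrm i\,y^\top(x-\mu)}{\sigma^2}\Bigr\}.
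\]
Let $|y|\le s/\ell$. If $|x-\mu|\le\sigma\ell$, the phase is at most one in absolute value, so the real part is positive. Otherwise the modulus is at most $2s^{-d}e^{-\ell^2/2}<\zeta$. Hence $\mathrm{Re}(p+\zeta)>0$ on this tube, and $\sqrt{p+\zeta}$ is holomorphic there and bounded by $Cn^d$.

If $x$ lies in a cell with centre $x_0$, then $x_0+z(x-x_0)$ lies in the tube for all complex $|z|\le2$. By Cauchy's estimates, the Taylor polynomial of $\sqrt{p+\zeta}$ at $x_0$ of degree $\lceil\ell^2\rceil$ has error at most $Cn^d2^{-\ell^2}\le\sqrt\zeta$ on the cell. Add $\sqrt\zeta$ to obtain $v$.

(b) If $x$ is farther than $2s\ell$ from $I$, take the zero polynomial. Otherwise $y=|x-\mu|^2\sigma^{-2}/2$ is a polynomial of degree four with values in $[0,C\ell^2]$. Replace $e^{-y}$ in $\phi_\sigma(x-\mu)=(2\pi)^{-d/2}\sigma^{-d}e^{-y}$ by its Taylor polynomial of degree $\lceil\ell^3\rceil$. The error is at most $s^{-d}e^{-\ell^3}\le\zeta$.
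\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We split the bandwidths at
\[
s_n=n^{-1/d}\ell^{-2}\qquad\text{and}\qquad \underline\sigma=(n\ell^2)^{-1/\gamma}.
\]
Call $X_i$ \emph{isolated} if all other observations are at distance greater than $s_n\ell$. With high probability,
\begin{equation}\label{eq:good}
\begin{gathered}
X_1,\dots,X_n\in\cC,\qquad \max_iK_i\le\ell,\qquad D=\upsilon n+o(n),\\
\sum_iK_i\bigl(|X_i|^2+|\log p_0(X_i)|\bigr)\le Cn,\qquad \sum_{X_i\text{ not isolated}}K_i\le n/\sqrt\ell.
\end{gathered}
\end{equation}
The first two statements are union bounds, using $P_0(\cC^c)\le C_0e^{-\ell^2}$ and $P(K_i\ge j)\le(M/n)^j/j!$. The next two follow from Chebyshev's inequality. Here $\log p_0(X)$ has all moments, because $P_0(p_0(X)\le e^{-y})\le C(1+y^{d/\tau})e^{-y}$. The last follows from Markov's inequality, since $X_i$ fails to be isolated with probability at most $Cn(s_n\ell)^d=C\ell^{-d}$. We work on the event \eqref{eq:good}.

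Let $\pi$ be the prior of $\sigma$. Let $q'_\sigma$ be the conditional law of $(V,\mu,Z)$ given $\sigma$ under $q^*$, and let $\Pi'$ be the prior law of these variables. Put
\begin{equation}\label{eq:psi}
\psi(\sigma)=E_{q'_\sigma}\sum_l\log\frac{\phi_\sigma(X_l^*-\mu_{Z_l})}{p_0(X_l^*)}-\KL(q'_\sigma,\Pi').
\end{equation}
For $\lambda=0$ we have $e^{\psi(\sigma)}=\int R\,d\Pi(V,\mu)$. For $\lambda=1$, $q'_\sigma$ is a product law that does not depend on $\sigma$. In both families the marginal of $\sigma$ is unrestricted, so \eqref{eq:dv} gives
\begin{equation}\label{eq:marginal}
q^*(d\sigma)=e^{\psi(\sigma)-\cE^*}\pi(d\sigma).
\end{equation}

We also need the moments of the weights. Let $n_j\ge0$ be real numbers with finite sum $m$, and write $n_{\ge j}=\sum_{i\ge j}n_i$ and $n_{>j}=n_{\ge j+1}$. Multiplying beta integrals gives
\begin{equation}\label{eq:stick}
E_\Pi\prod_jW_j^{n_j}=\prod_jE_\Pi V_j^{n_j}(1-V_j)^{n_{>j}}=\frac{\Gamma(\alpha)}{\Gamma(\alpha+m)}\prod_j\frac{\alpha\,\Gamma(1+n_j)}{\alpha+n_{\ge j}}.
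\end{equation}

\subsubsection{Large bandwidths}

\begin{lem}\label{lem:large}
There is $b>0$ such that, with high probability,
\begin{equation}\label{eq:uniform}
\log R(\theta)\le-bnH_\theta^2+C(\log\ell)^3\{k(F)+\ell\}\qquad\text{for all $\theta$ with }\sigma\ge s_n.
\end{equation}
On this event,
\begin{equation}\label{eq:large}
\int_{\sigma\ge s_n}\exp\{\psi(\sigma)+bnE_{q'_\sigma}H_\theta^2\}\,d\pi(\sigma)\le\exp(n^{o(1)}).
\end{equation}
\end{lem}

\begin{proof}
Let $A=2d+1$. Call a pair $(k,s)$ of integer powers of two \emph{admissible} if $s_n/2\le s\le\ell$ and $\max(1,s^{-d}\ell^{-A})\le k\le2n\ell$. There are $O(\ell^2)$ such pairs.

\emph{Step 1: samples without ties.} Fix an admissible pair, and let $Y_1,\dots,Y_N$ be i.i.d.\ from $p_0$, with $1\le N\le n$. We claim that, with probability at least $1-C/n$,
\begin{equation}\label{eq:layer}
\sum_{i\le N}\log\frac p{p_0}(Y_i)\le-\frac{c_1}4NH^2(p,p_0)+C(k\log\ell+\ell)\qquad\text{for all }p\in\cF(k,s).
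\end{equation}
The event that some $Y_i$ is outside $\cC$ has probability at most $1/n$ and can be ignored. Put $\Delta=C'(k\log\ell+\ell)$ for a large constant $C'$, and $\eta=\Delta/N$.

Suppose first that $\eta\le1/2$. Add to the sample space a point $\partial$ with $P_0(\partial)=0$. Let $\tilde p$ equal $(1-\eta)p$ on $\cC$, vanish on the rest of $\mathbb R^d$, and place its remaining mass at $\partial$. Then
\[
H^2(\tilde p,p_0)=2-2\sqrt{1-\eta}\int_\cC\sqrt{pp_0}\ \ge\ \max\{\eta,H^2(p,p_0)\}.
\]
So every $\tilde p$ belongs to a shell $\{\epsilon\le H(\tilde p,p_0)<2\epsilon\}$ with $\epsilon=2^j\sqrt\eta$ and $j\ge0$. On that shell, $H(p,p_0)\le2\epsilon$ and $\sqrt{\tilde p(\partial)}\le2\epsilon$.

Apply Theorem \ref{thm:entropy} with $u/(4\sqrt{|\cC|})$ in place of $u$, and discretize $\sqrt{\tilde p(\partial)}$ in steps of $u/2$. This shows that the shell has bracketing entropy at most $Ck\log(\ell\epsilon/u)$ for $n^{-3/2}\le u\le C\epsilon$. As $\epsilon^2\ge1/n$, this range covers the integral required for \eqref{eq:ws}. The integral is at most $C\epsilon\sqrt{k\log\ell}\le c_4\sqrt N\epsilon^2$ when $C'$ is large. Summing \eqref{eq:ws} over the shells shows that, with probability at least $1-C/n$,
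\[
N\log(1-\eta)+\sum_i\log\frac p{p_0}(Y_i)\le-\frac{c_1}4NH^2(p,p_0)\qquad\text{for all }p\in\cF(k,s).
\]
Since $-N\log(1-\eta)\le2\Delta$, this is \eqref{eq:layer}.

If $\eta>1/2$, apply Theorem \ref{thm:entropy} with $\epsilon=2$ and $u=|\cC|^{-1/2}$. Every $p\in\cF(k,s)$ is then dominated on $\cC$ by one of $\ell^{Ck}$ functions with integral at most $4$. By Markov's inequality and a union bound, the left side of \eqref{eq:layer} is at most $Ck\log\ell+N\log4+\ell$ with probability at least $1-1/n$. This gives \eqref{eq:layer}, because $N<2\Delta$ and $H^2\le2$.

\emph{Step 2: small multiplicities.} Let $j_0=\lceil(\log\ell)^2\rceil$. Given the multiplicities, each layer $\{X_i:K_i\ge j\}$ is an i.i.d.\ sample, and the first layer has size $D$. Sum \eqref{eq:layer} over the nonempty layers with $j\le j_0$. With high probability, for all admissible pairs and all $p\in\cF(k,s)$,
\begin{equation}\label{eq:light}
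\sum_i\min(K_i,j_0)\log\frac p{p_0}(X_i)\le-\frac{c_1}4DH^2(p,p_0)+C(\log\ell)^3(k+\ell).
\end{equation}

\emph{Step 3: large multiplicities.} Put $K_i'=(K_i-j_0)_+$. Then $E(K_i')^2\le2e^{-j_0}Ee^{K_i}\le Ce^{-j_0}$. On the subspace $\cV_s+\mathbb R\sqrt{p_0}$ of $L^2(dx)$, define the linear functional
\[
\Lambda(f)=\sum_iK_i'\Bigl\{\frac f{\sqrt{p_0}}(X_i)-\int f\sqrt{p_0}\Bigr\}.
\]
Expanding in an orthonormal basis gives $E\|\Lambda\|^2\le Cne^{-j_0}(1+\dim\cV_s)$. The factor $e^{-j_0}$ is smaller than every fixed power of $1/\ell$. Hence, with high probability, $\|\Lambda\|^2\le ns^{-d}\ell^{-A}\le nk$ for all admissible pairs.

Given $p\in\cF(k,s)$, take $v$ from Lemma \ref{lem:poly}(a) and put $f=v-\sqrt{p_0}$. Then $\log(p/p_0)\le2f/\sqrt{p_0}$ at every observation, $\int f\sqrt{p_0}\le n^{-2}$, and $\|f\|_2\le H(p,p_0)+1/n$. Therefore
\begin{equation}\label{eq:heavy}
\sum_iK_i'\log\frac p{p_0}(X_i)\le2\sqrt{nk}\,\{H(p,p_0)+1/n\}+1\le\frac{c_1}8DH^2(p,p_0)+Ck.
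\end{equation}

\emph{Step 4: proof of \eqref{eq:uniform}.} By \eqref{eq:good}, we always have
\begin{equation}\label{eq:crude}
\log R(\theta)\le dM\log(1/\sigma)+Cn.
\end{equation}
This gives \eqref{eq:uniform} if $\sigma>\ell$ or $k(F)>n\ell$. Otherwise choose a power of two $s$ with $s\le\sigma\le2s$, and the least admissible $k\ge k(F)$. Add \eqref{eq:light} and \eqref{eq:heavy}. If $k(F)\ge s^{-d}\ell^{-A}$, then $k\le2k(F)$ and we are done.

If $k(F)<s^{-d}\ell^{-A}$, consider the balls of radius $\sigma\ell$ around the $k(F)$ heaviest atoms. Their union has $P_\theta$-mass $1-o(1)$ and $P_0$-mass at most $C\ell^{d-A}$, so $H_\theta^2\ge1$. Also $k\le Cn/\ell$. Thus $(\log\ell)^3k=o(nH_\theta^2)$, and \eqref{eq:uniform} follows again.

\emph{Step 5: proof of \eqref{eq:large}.} By \eqref{eq:dv}, the left side of \eqref{eq:large} is at most $\int_{\sigma\ge s_n}Re^{bnH_\theta^2}d\Pi$. Under the prior the variables $-\log(1-V_j)$ are exponential with rate $\alpha$. Hence $k(F)-1$ is dominated by a Poisson variable with mean $\alpha\ell^{3/2}$. With $y=C(\log\ell)^3$, \eqref{eq:uniform} bounds the integral by $\exp\{y(\ell+1)+\alpha\ell^{3/2}e^y\}=\exp(n^{o(1)})$.
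\end{proof}

\subsubsection{Small bandwidths}

\begin{lem}\label{lem:small}
On the event \eqref{eq:good}, uniformly in $\underline\sigma\le\sigma\le s_n$,
\begin{equation}\label{eq:small}
\psi(\sigma)\le d(M-D)\log(1/\sigma)-(M+\lambda D)\ell+o(n\ell).
\end{equation}
Moreover $\int_{\sigma<\underline\sigma}e^\psi d\pi\le\exp(-a_2n\ell^2/2)$.
\end{lem}

\begin{proof}
By \eqref{eq:dv} and \eqref{eq:crude}, the last integral is at most $e^{Cn}\int_{n\ell^2}^\infty y^{dM/\gamma+a_1-1}e^{-a_2y}dy$, which gives the stated bound. The range in \eqref{eq:small} may be empty. If it is not, then $\log(1/\sigma)\le C\ell$ on it.

\emph{The exact posterior.} Write $x_l=X_l^*$. Under the Dirichlet process, a partition of $\{1,\dots,M\}$ has probability $\{\Gamma(\alpha)/\Gamma(\alpha+M)\}\prod_S\alpha(|S|-1)!$, where $S$ runs over its blocks. Since $(|S|-1)!$ counts the cycles on $S$,
\[
\int\prod_lp_\theta(x_l)\,d\Pi(V,\mu)=\frac{\Gamma(\alpha)}{\Gamma(\alpha+M)}\sum_\varpi\ \prod_{\text{cycles $S$ of }\varpi}\alpha\int\prod_{l\in S}\phi_\sigma(x_l-\mu)\,dG(\mu),
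\]
where $\varpi$ runs over the permutations of $\{1,\dots,M\}$. With $\bar x_S$ the mean over $S$, the inner integral is at most
\[
\sigma^{-d(|S|-1)}\exp\Bigl\{-\sum_{l\in S}\frac{|x_l-\bar x_S|^2}{2\sigma^2}\Bigr\}\le\sigma^{-d(|S|-1)}\exp\Bigl\{-\sum_{l\in S}\frac{|x_l-x_{\varpi(l)}|^2}{8\sigma^2}\Bigr\}.
\]
Call $l$ a \emph{jump} if $x_l$ is isolated and $x_{\varpi(l)}\ne x_l$, and let $J(\varpi)$ count the jumps. Each jump contributes a factor at most $e^{-\ell^2/8}$.

Let $D'=D-o(n)$ be the number of isolated values in the bootstrap sample. If no copy of such a value is a jump, its copies form a union of cycles. So $\varpi$ has at least $D'-J(\varpi)$ cycles. As $\sigma^{-d}e^{-\ell^2/8}\le1/M$, the term indexed by $\varpi$ is at most $C^M\sigma^{-d(M-D')}M^{-J(\varpi)}$.

Now enlarge the sum to all maps $\varpi$ from $\{1,\dots,M\}$ to itself. It factorizes over $l$, which gives
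\[
\sum_\varpi M^{-J(\varpi)}\le(\ell+1)^M\,M^{n/\sqrt\ell}=e^{o(n\ell)}.
\]
Since $\log\Gamma(\alpha+M)=M\ell+O(n)$ and $\sum_l|\log p_0(x_l)|\le Cn$, we obtain \eqref{eq:small} with $\lambda=0$.

\emph{The mean-field posterior.} In this part expectations are under the product law $q'_\sigma$. Put $\omega_j=\exp(E\log W_j)$, so that $\sum_j\omega_j\le1$. Maximizing over the laws of the labels gives
\begin{equation}\label{eq:mf}
\psi(\sigma)\le Cn+dM\log\frac1\sigma+\sum_iK_i\log\sum_j\omega_je^{-E|X_i-\mu_j|^2/(2\sigma^2)}-\KL(q_V,\Pi_V)-\sum_j\KL(q_{\mu_j},G).
\end{equation}
For isolated $X_i$ with $K_i\ge1$, let
\[
S_i=\{j:E|X_i-\mu_j|^2\le\sigma^2\ell^2/4\}.
\]
These sets are disjoint, by isolation and the triangle inequality. Normal laws maximize entropy under a second moment constraint, so for any $x$ and $\rho$,
\begin{equation}\label{eq:maxent}
E|x-\mu_j|^2\le\rho^2\quad\Longrightarrow\quad\KL(q_{\mu_j},G)\ge d\log(1/\rho)-C.
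\end{equation}
Each $j\in S_i$ therefore costs at least $\varkappa=d\log\{1/(\sigma\ell)\}-C\ge\ell$. In particular $S_i$ is finite.

Call such an $i$ \emph{covered} if $\sum_{j\in S_i}\omega_j\ge e^{-\ell^2/8}$, and \emph{uncovered} otherwise. For covered $i$, let $j(i)$ maximize $\omega_j$ over $S_i$. The inner sum in \eqref{eq:mf} is at most $2|S_i|\omega_{j(i)}$ for covered $i$, at most $2e^{-\ell^2/8}$ for uncovered $i$, and at most one for every $i$.

Let $k$ be the number of covered indices, $m$ their total multiplicity, and $u$ the total multiplicity of the uncovered indices. Since $K_i\le\ell\le\varkappa$, each covered $i$ satisfies
\[
K_i\log|S_i|-|S_i|\varkappa\le-\varkappa.
\]
The labels $j(i)$ are distinct. So \eqref{eq:dv} and \eqref{eq:stick} give
\[
\sum_{i\text{ covered}}K_iE\log W_{j(i)}-\KL(q_V,\Pi_V)\le\log\frac{C^M\prod_iK_i!}{m!\,k!}\le-(m+k)\ell+O(n\log\ell).
\]
For the first inequality, unoccupied labels contribute factors at most one to \eqref{eq:stick}, and at the $k$ occupied labels the numbers $n_{\ge j}$ are distinct positive integers. For the second, use $\log m!\ge m\ell-n$, the same bound for $k!$, and $\sum_i\log K_i!\le M\log\ell$. Substituting in \eqref{eq:mf},
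\[
\psi(\sigma)\le d(M-k)\log(1/\sigma)-(m+k)\ell-u\ell^2/8+O(n\log\ell).
\]
Finally, $m\ge M-u-o(n)$ and $k\ge D-u-o(n)$. The terms involving $u$ total at most $u(C\ell-\ell^2/8)\le0$. This proves \eqref{eq:small} with $\lambda=1$.
\end{proof}

\subsubsection{Lower bounds for the objective}

\begin{lem}\label{lem:lower}
With high probability:
\begin{enumerate}
\item[\textup{(a)}] $\cE^*\ge(\Gamma_\lambda-o(1))n\ell$;
\item[\textup{(b)}] if $p_0$ has order $\beta$ and $\sigma_n=n^{-1/(2\beta+\max(d,\gamma))}$, then $\cE^*\ge-n\sigma_n^{2\beta}\ell^C$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $\lambda=0$, let $\Omega$ be the event that two labels agree exactly when the corresponding draws are copies of the same observation. For $\lambda=1$, let $\Omega$ be the event that $Z$ equals one fixed such assignment, with labels $1,\dots,D$. The partition formula above and \eqref{eq:stick} give $\log\Pi(\Omega)\ge-(M+\lambda D)\ell-Cn$.

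Put $s=n^{-1/\gamma}$ and define $q$ as follows. Draw $(V,Z)$ from the prior conditioned on $\Omega$. Draw the atom assigned to $X_i$ from $N(X_i,s^2I_d)$ and the other atoms from $G$. Independently, draw $\sigma$ from $\pi$ conditioned on $[s,2s]$. For $\lambda=1$ this is a product law, since the $V_j$ are independent given $Z$.

Each of the $M$ terms in \eqref{eq:elbo} has expectation at least $d\log(1/s)-C$. Each of the $D$ occupied atoms costs at most $d\log(1/s)+|X_i|^2/2$ in relative entropy, and $\pi([s,2s])\ge e^{-Cn}$. Hence
\[
\cE(q)\ge(d/\gamma)(M-D)\ell-(M+\lambda D)\ell-Cn=(\Gamma_\lambda+o(1))n\ell.
\]

(b) It is enough to exhibit a product law. We use moment matching as in \cite{gv07}. Choose $F$ with $H(p_{F,\sigma_n},p_0)\le C\sigma_n^\beta$, and push it forward by the nearest-point projection onto $\cC$. This can only increase the density on $\cC$.

Partition $\cC$ into cubes with side between $\sigma_n/2$ and $\sigma_n$. By Carath\'eodory's theorem, the restriction of $F$ to each cube can be replaced by a measure on $\ell^C$ points of the closed cube with the same moments up to degree $\ell^4$. By Lemma \ref{lem:poly}(b), the density changes by at most $2\zeta$. Add the centres of the cubes as atoms of weight zero. We now have $k\le\sigma_n^{-d}\ell^C\le n$ atoms $m_j\in\cC$.

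Multiply their weights by $1-2/n$ and add $1/(nk)$ to each. The new weights $w_j\ge n^{-2}$ sum to $1-1/n$, and $\bar p=\sum_jw_j\phi_{\sigma_n}(\cdot-m_j)$ satisfies
\[
\bar p\ge n^{-2}/C\ \text{ on }\cC,\qquad \int\sqrt{\bar pp_0}\ge1-C\sigma_n^{2\beta}.
\]
With $h=\sqrt{\bar p/p_0}-1$, both $-P_0h$ and $P_0h^2$ are at most $C\sigma_n^{2\beta}$. On $\cC$ we have $1+h\ge1/(Cn)$, so $\log(1+h)\ge h-C\ell h^2$. The sum $\sum_iK_ih(X_i)$ has mean $MP_0h$ and variance at most $CnP_0h^2$. Chebyshev's and Markov's inequalities now give, with high probability,
\begin{equation}\label{eq:pbar}
\sum_iK_i\log(\bar p/p_0)(X_i)\ge-n\sigma_n^{2\beta}\ell^2.
\end{equation}

The stick fractions $v_j=w_j/(1-\sum_{i<j}w_i)$ lie in $[n^{-2},1-n^{-1}]$. Let $A'$ be a large constant. Let $q_\theta$ be the prior conditioned on $\sigma$, $V_j$ and $\mu_j$, $j\le k$, being coordinatewise within $n^{-A'}$ of $\sigma_n$, $v_j$ and $m_j$. This is a product law with
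\[
\KL(q_\theta,\Pi)\le k\ell^C+C\sigma_n^{-\gamma}\le n\sigma_n^{2\beta}\ell^C.
\]
On its support, $\log\{W_j\phi_\sigma(x-\mu_j)\}$ is within $1/n$ of $\log\{w_j\phi_{\sigma_n}(x-m_j)\}$ for all $x\in\cC$ and $j\le k$. Take $q(Z_l=j)=w_j\phi_{\sigma_n}(X_l^*-m_j)/\bar p(X_l^*)$ for $j\le k$. Then $\cE(q)$ is at least the left side of \eqref{eq:pbar} minus $M/n+\KL(q_\theta,\Pi)$, which proves (b).
\end{proof}

\subsubsection{Contraction below the critical dimension}

Let $d<d_\lambda$, so that $\Gamma_\lambda<0$. Lemma \ref{lem:small} gives $\int_{\sigma<s_n}e^\psi d\pi\le\exp\{(\Gamma_\lambda+o(1))n\ell\}$. Lemma \ref{lem:lower}(b) gives $\cE^*\ge-o(n)$. By \eqref{eq:marginal}, $q^*(\sigma<s_n)\le e^{-n}$ with high probability.

By Jensen's inequality, \eqref{eq:marginal} and \eqref{eq:large},
\[
bn\int_{\sigma\ge s_n}H_\theta^2\,dq^*\le\log\bigl\{1+\exp(n^{o(1)}-\cE^*)\bigr\}\le n\sigma_n^{2\beta}\ell^C.
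\]
The last step uses that $n\sigma_n^{2\beta}$ is a positive power of $n$. So $\int H_\theta^2dq^*\le\sigma_n^{2\beta}\ell^C$ with high probability. Markov's inequality proves (i) for any $t>C/2$.

\subsubsection{Collapse above the critical dimension}

Let $d>d_\lambda$, so that $\Gamma_\lambda>0$ and $d>\gamma$. We may assume that $\kappa>1/d$. Fix $\kappa'\in(\kappa,1/\gamma)$, and put $\rho=n^{-\kappa'}\ell=o(n^{-\kappa})$.

By Lemmas \ref{lem:large} and \ref{lem:small}, the integral of $e^\psi d\pi$ outside $[\underline\sigma,n^{-\kappa'}]$ is at most $\exp\{(\Gamma_\lambda-\delta')n\ell\}$ for some $\delta'>0$. Its integral over $\{\psi<0\}$ is at most one. By Lemma \ref{lem:lower}(a) and \eqref{eq:marginal}, the set of $\sigma\in[\underline\sigma,n^{-\kappa'}]$ with $\psi(\sigma)\ge0$ has $q^*$-mass $1-o(1)$, with high probability. For every such $\sigma$, \eqref{eq:psi} gives
\begin{equation}\label{eq:close}
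\sum_lE_{q'_\sigma}|X_l^*-\mu_{Z_l}|^2\le Cn\ell\sigma^2\le Cn\rho^2/\ell,\qquad \KL(q'_\sigma,\Pi')\le Cn\ell.
\end{equation}
We show that $E_{q'_\sigma}P_\theta(U_n)=1-o(1)$, uniformly over these $\sigma$.

Let $\lambda=0$. Given $\sigma$ and the values $\mu_{Z_1},\dots,\mu_{Z_M}$, the posterior mean of $F$ is $(\alpha G+\sum_l\delta_{\mu_{Z_l}})/(\alpha+M)$. By \eqref{eq:close}, the expected $F$-mass within distance $\rho$ of the observations is $1-o(1)$. Since $\rho$ and $\sigma$ are $o(n^{-\kappa})$, the claim follows.

Let $\lambda=1$, and put $n_j=\sum_lq^*(Z_l=j)$. Call $j$ \emph{close} if $E|X_i-\mu_j|^2\le\rho^2$ for some $i$. By \eqref{eq:maxent} and \eqref{eq:close}, there are at most $Cn$ close labels. By \eqref{eq:close} and independence, the other labels have $\sum n_j\le Cn/\ell$.

Optimality gives $q_{V_j}=\mathrm{Beta}(1+n_j,\alpha+n_{>j})$, and the terms of $\cE^*$ that involve $V$ then equal the logarithm of \eqref{eq:stick}. Exchanging the labels $j$ and $j+1$ and reoptimizing $q_V$ changes only the factor $(\alpha+n_{\ge j+1})^{-1}$. Hence $n_1\ge n_2\ge\cdots$, as observed in \cite{kwt}. The beta laws also give
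\[
E\sum_{i\ge j}W_i\le\prod_{i<j}\frac{\alpha+n_{>i}}{1+\alpha+n_{\ge i}}\le\frac{\alpha+n_{\ge j}}{M},\qquad EW_j\le\frac{1+n_j}M.
\]
The labels with $n_j<\ell^{-1/2}$ form a tail of the sequence. Their total count is at most $Cn\ell^{-1/2}+Cn/\ell$, so their total expected weight is $o(1)$. The remaining labels that are not close have total expected weight at most $(1+\sqrt\ell)\,Cn/(\ell M)=o(1)$. Thus the close labels carry expected weight $1-o(1)$. For a close label, $E\int_{U_n}\phi_\sigma(x-\mu_j)\,dx\ge1-C\rho^2n^{2\kappa}$ by Markov's inequality. The claim follows because $V$ and $\mu$ are independent under $q^*$.

We have proved $E\int P_\theta(U_n)\,d\Qb\to1$. The set $U_n$ is the same for all bootstrap samples, and $P_0(U_n)\le Cn^{1-\kappa d}\to0$. For any law $P$ with density $p$, we have $\int\sqrt{pp_0}\le\sqrt{P(U_n^c)}+\sqrt{P_0(U_n)}$. Applying this to $p_\theta$ and to $\hat p$ completes the proof of (ii). \qed

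\subsection{Proof of Theorem \ref{thm:entropy}}

Let $\mathcal B$ be the set to be split, and assume that it is nonempty. Fix $p_1\in\mathcal B$ and put $g_p=\sqrt p-\sqrt{p_1}$, so that $\|g_p\|_2\le2\epsilon$ on $\mathcal B$. We attach three finite pieces of information to each $p\in\mathcal B$.

\emph{A grid.} Let $v$ be a polynomial of degree at most $L=\lceil\ell^2\rceil$ on a cell of side $h$. By the Markov brothers' inequality, each partial derivative is bounded by $2L^2h^{-1}\sup|v|$. So $|v|\ge\frac12\sup|v|$ within coordinatewise distance $h/(4dL^2)$ of a maximizer. It follows that $\sup|v|$ is at most $\ell^C$ times the root mean square of $v$ on the cell. It is also at most twice the maximum of $|v|$ over a fixed grid of $\ell^C$ interior points.

Let $\mathcal G$ be the union of these grids. There are at most $s^{-d}\ell^C\le k\ell^C$ cells, so $|\mathcal G|\le k\ell^C$. By Lemma \ref{lem:poly}(a), for $p,p'\in\mathcal B$,
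\begin{equation}\label{eq:grid}
\sup_\cC|\sqrt p-\sqrt{p'}|\le2\max_{\mathcal G}|\sqrt p-\sqrt{p'}|+C\sqrt\zeta,\qquad \sum_{x\in\mathcal G}|g_p(x)|\le k\ell^C\epsilon.
\end{equation}
The second bound uses the Cauchy--Schwarz inequality over the cells, together with $|\cC|\ge1$ and $\epsilon\ge n^{-2}$.

\emph{The profile.} Divide $\mathcal G$ into $k$ fixed groups, possibly empty, of at most $\ell^C$ points each. For the $i$th group let $m_i=2+\lceil\max|g_p|/u\rceil$, where the maximum is over the group and is zero if the group is empty. By \eqref{eq:grid}, $\sum_im_i\le k\ell^C\epsilon/u$. There are $\binom Tk\le(eT/k)^k$ vectors of $k$ positive integers with sum at most $T$. So the \emph{profile} $(m_1,\dots,m_k)$ takes at most $(\ell\epsilon/u)^{Ck}$ values.

\emph{The type.} Fix a representation $p=p_{F,\sigma}$ as in the definition of $\cF(k,s)$. Keep only those of the $k$ heaviest atoms that lie within distance $2s\ell$ of $\cC$. On $\cC$ this changes $p$ by at most $(1+s^{-d})\zeta$. Add atoms of weight zero so that exactly $k$ remain. They lie in a fixed collection of $N\le k\ell^C$ cubes of side $s$. The \emph{type} of $p$ is the multiset of cubes that they occupy. There are at most $\binom{N+k}k\le\ell^{Ck}$ types.

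For each type fix an ordering of its cubes. Let $\vartheta\in\mathbb R^\nu$, with $\nu=k(d+1)+1$, list the weights and locations in that order, together with $\sigma^{-1}$. By Lemma \ref{lem:poly}(b), for each $x\in\mathcal G$ there is a polynomial $T_x$ of degree at most $\ell^4+1$, depending only on $x$ and the type, with $|T_x(\vartheta)-p(x)|\le n^{-10}$.

\emph{The sign pattern.} Given the profile and the type, consider the polynomials
\[
T_x(\vartheta)-\bigl\{(\sqrt{p_1(x)}+ju)_+\bigr\}^2,\qquad x\text{ in group }i,\quad j\in\mathbb Z,\ |j|\le m_i.
\]
There are at most $k\ell^C\epsilon/u$ of them. By Warren's bound they take at most $(\ell\epsilon/u)^{Ck}$ sign patterns. The number $\sqrt{T_x(\vartheta)_+}$ is within $n^{-5}$ of $\sqrt{p(x)}$, so it lies between the extreme thresholds $(\sqrt{p_1(x)}\pm m_iu)_+$. The sign pattern therefore places it in an interval of length at most $u$.

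Two densities with the same profile, type and sign pattern thus have square roots within $u+2n^{-5}$ of each other on $\mathcal G$. By \eqref{eq:grid} they are within $3u$ on $\cC$. The argument applies equally with $u/3$ in place of $u$, which proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

We use oscillating densities of the kind introduced in \cite{bsw}. Let $\theta=(N,\varsigma_1,\varsigma_2,\dots)$ have independent coordinates, with $\Pi(N=j)\propto e^{-j/10^4}$ for $j\ge0$ and uniform signs $\varsigma_j$. If $N=0$, put $p_\theta=p_0$. Otherwise divide $[0,1]$ into $N$ equal intervals, and let $p_\theta$ equal $1+\varsigma_j/2$ on the left half of the $j$th interval and $1-\varsigma_j/2$ on its right half. For $N\ge1$,
\[
H_\theta^2=2-\sqrt{3/2}-\sqrt{1/2}>0.06.
\]

Condition (1) holds because $\Pi(N=0)>0$. Condition (3) holds with the product law $\Pi(\cdot\mid N=0)$. For (2), take the sieve $\{N\le N_n\}$ with $N_n=\lceil10^4(C_1+4)n\epsilon_n^2\rceil$. Its complement has the required mass. It contains at most $2^{N_n+1}$ densities, so its bracketing integral is at most $C\epsilon\sqrt{N_n}\le C_3\sqrt n\epsilon^2$ for $\epsilon>\epsilon_n$.

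Now fix $N=100n$. The integral $I$ of $R$ over the signs factorizes over the intervals. An observation that is alone in its interval contributes $\{(3/2)^{K_i}+(1/2)^{K_i}\}/2$. This is at least $1$, and at least $5/4$ if $K_i\ge2$. Every other bootstrap draw contributes at least $1/2$. The number of those other draws has mean at most $n/100$ and variance $O(n)$. The number of $i$ with $K_i\ge2$ is $(1-2/e+o_P(1))n$. Hence, with high probability,
\[
\log I\ge\Bigl(\frac n4-\frac n{50}\Bigr)\log\frac54-\frac n{50}\log2>0.037n.
\]
The posterior conditioned on $N=100n$ is a product law, and its evidence lower bound is $\log I+\log\Pi(N=100n)\ge0.02n$. So $\cE^*\ge0.02n$ in both families. As in \eqref{eq:marginal}, $q^*(N=j)=\Pi(N=j)e^{\psi(j)-\cE^*}$, where $\psi(j)$ is the objective at fixed $N=j$. Since $R=1$ when $N=0$, we have $\psi(0)\le0$. Thus $q^*(N=0)\le e^{-0.02n}$. \qed

\medskip
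The failure does not depend on the size of $C_3$. If the prior may vary with $n$, put mass $e^{-5n\epsilon_n^2}$ on $N=100n$ and the rest on $N=0$. The same proof then applies with $C_1=1$ and a sieve that contains only $p_0$.

\subsection{Proof of Theorem \ref{thm:general}}

Write $r_\theta=p_\theta/p_0$ and $\|\cdot\|$ for the $L^2(P_0)$ norm. Then $P_0r_\theta=1$ and
\[
H(p_\theta,p_{\theta'})\le\|r_\theta-r_{\theta'}\|\le2\sqrt A\,H(p_\theta,p_{\theta'}).
\]
For $g\ge0$ and bounded $f$,
\begin{equation}\label{eq:mgf}
E\prod_ig(X_i)^{K_i}=E(\mathbb P_ng)^M\le Ee^{M\mathbb P_n(g-1)},\qquad Ee^{M\mathbb P_nf}\le e^{MP_0f+CM\|f\|^2},
\end{equation}
where $C$ depends only on $c$ and an upper bound for $|f|$.

(i) Put $r_1=r_{\theta_1}$ and $\chi=\|r_1-1\|\ge\epsilon$. For $a\in(0,1/2]$ to be chosen, let $g=(1-a)r_1+a$. With $h=1/(32A)$ we have $P_0(\sqrt g-1)^2\ge2h\chi^2$. Define
\[
\varphi=\mathbb I\Bigl\{\prod_ig(X_i)^{K_i}>e^{-hM\chi^2}\Bigr\}.
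\]
Let $H(p_\theta,p_{\theta_1})\le\xi\epsilon$ with $\xi\le1$. Then
\[
E[(1-\varphi)R(\theta)]\le e^{-hM\chi^2}E\prod_i(r_\theta/g)(X_i)^{K_i}.
\]
Since $g-1$ and $r_1-1$ have the same sign,
\[
r_\theta/g-1\le f_1+f_2,\qquad f_1=a(r_1-1),\quad f_2=(r_\theta-r_1)/g.
\]
Here $P_0f_1=0$, $\|f_1\|=a\chi$ and $|f_1|\le A$. Also $|f_2|\le A/a$ and $\|f_2\|\le C_a\xi\chi$, and
\[
P_0f_2=P_0\{(r_\theta-r_1)(1-g)/g\}\le C_a\xi\chi^2,
\]
where $C_a$ may depend on $a$. Use the first part of \eqref{eq:mgf}, separate $f_1$ from $f_2$ by the Cauchy--Schwarz inequality, and apply the second part to $2f_1$ and $2f_2$. This gives
\[
E[(1-\varphi)R(\theta)]\le\exp\{(-h+Ca^2+C_a\xi)M\chi^2\},
\]
with $C$ independent of $a$. Choose $a$, and then $\xi$, so that $Ca^2+C_a\xi\le h/2$.

For $0<y\le1/2$, concavity gives $P_0(g^y-1)\le2yP_0(\sqrt g-1)\le-2yh\chi^2$. Moreover $\|g^y-1\|\le y\chi/a$. By Markov's inequality and \eqref{eq:mgf},
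\[
E\varphi\le\exp\{(-yh+C_ay^2)M\chi^2\}.
\]
A small choice of $y$ proves (i) for some $b>0$.

(ii) By \eqref{eq:mgf}, $ER(\theta)\le e^{C'nH_\theta^2}$ for some $C'=C'(A,c)$. Put $L=4C'+2b$. For each $\epsilon=2^j\epsilon_n$, $j\ge0$, run the test of (i) for every ball in the cover of the shell. The event $\Omega$ that no test rejects has probability at least $1-\sum_je^{-b4^jn\epsilon_n^2}\to1$. For each shell,
\[
E\Bigl[\mathbb I_\Omega\int_{\epsilon\le H_\theta<2\epsilon}R\,d\Pi\Bigr]\le e^{-2bn\epsilon^2}+e^{(4C'-L)n\epsilon^2}=2e^{-2bn\epsilon^2}.
\]
On $\{H_\theta<\epsilon_n\}$ we have $ER(\theta)\le e^{C'n\epsilon_n^2}$. Summing and applying Markov's inequality gives $\int Re^{bnH_\theta^2/4}d\Pi\le e^{Cn\epsilon_n^2}$ with high probability.

Let $q\in\cQ$ be a nonrandom law that attains the assumed variational bound up to a constant factor. By \eqref{eq:dv} and the optimality of $q^*$,
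\[
\frac{bn}4\int H_\theta^2\,dq^*\le Cn\epsilon_n^2+\KL(q,\Pi)-\int\log R\,dq.
\]
Write $-\log r_\theta=(r_\theta-1-\log r_\theta)-(r_\theta-1)$. The contribution of the first term to $-\int\log R\,dq$ is nonnegative, with mean $M\int\KL(P_0,P_\theta)\,dq=O(n\epsilon_n^2)$. The contribution of the second is centred, with variance at most $Cn\int H_\theta^2\,dq=O(n\epsilon_n^2)$. Hence $\int H_\theta^2\,dq^*=O_P(\epsilon_n^2)$, and Markov's inequality completes the proof. \qed

\end{document}
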